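# Model-based timekeeping without a reference clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freris, Borkar and Kumar model the skew of a clock as the exponential of an Ornstein–Uhlenbeck process, and synchronize a network of such clocks to a reference node. We ask how well the network can tell the reference time when it contains no reference node. We assume $n\ge2$ independent clocks with known parameters, one of which broadcasts time-stamped packets to the others.

Continuous exact comparison of two clocks determines the reference time without error. Suppose instead that $N$ packets are sent, possibly adaptively, while the sender's display advances by $s\ge1$. Each receipt stamp carries Gaussian jitter of variance $\sigma^2$ and a worst-case delay in $[0,\delta]$, both in the receiver's units. With $h=s/N$, we prove that the minimax mean-square error is
$$s\,\min\{1,\ h+(\sigma^2h+\delta^2s)^{1/4}\},$$
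up to constants that depend only on $n$ and the clock parameters. We also find the exact long-run constant when the delay uncertainty $\delta>0$ and the jitter are fixed. As $s\to\infty$, the inverse-variance average of the displays is then minimax among all estimators, however many packets are sent.

## I. Introduction

Sensor nodes schedule their radios and date their measurements with inexpensive oscillators, no two of which run at the same speed. Synchronization protocols usually name one node the reference and estimate how the other clocks deviate from it. When the reference fails or is cut off, the remaining nodes can only compare their clocks with one another.

The usual remedy is to average the displays, giving more weight to the better clocks. In linear clock models there is a reason to expect little more: comparisons reveal differences between clock errors, and an error common to all clocks cancels from every difference.

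The model of Freris, Borkar and Kumar [1] suggests that this reasoning is incomplete. They observe that a node cannot run their optimal filter, because it does not know the reference time. They also rewrite the logarithm of a relative skew in the time of a non-reference clock $i$, and obtain the diffusion coefficient $\epsilon_{ij}/\sqrt{a_i}$. This coefficient contains $a_i$, the speed of clock $i$ *with respect to the reference*. Relative measurements therefore carry information about absolute time. We determine how much of it can be extracted from packets.

### A. Problem setup

There are $n\ge2$ clocks obeying the model of [1], with known parameters. They agree with the reference at time $0$ and have no access to it afterwards. Node 1 broadcasts $N$ packets while its display runs from $0$ to $s$. From the time-stamps, the network must estimate the reference time $T$ at which that display reaches $s$.

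Receipt stamps have two kinds of error. *Jitter* is independent Gaussian noise of variance $\sigma^2$. *Delay* is an arbitrary amount in $[0,\delta]$. Both are counted in the receiver's own units. This differs from [1], where delays are i.i.d. in reference units. In our problem, a delay with a known law in reference units would itself be a time standard.

### B. Main Results

The complete translation map between two clocks determines the reference time exactly (Proposition 3). This follows at once from quadratic variation. Our main results concern finitely many imperfect stamps.

First, for all $s\ge1$, $N\ge1$ and $\sigma,\delta\ge0$, the minimax mean-square error satisfies
$$R\asymp s\,\min\{1,\ h+(\sigma^2h+\delta^2s)^{1/4}\},\qquad h=s/N$$
(Theorem 4). The constants depend on $n$ and the clock parameters. The upper bound uses one link and a non-adaptive schedule. The lower bound covers all estimators and all adaptive broadcast schedules of node 1. In particular, when $\delta=0$, enough packets make the error an arbitrarily small fraction of that of averaging, uniformly in $s\ge1$, even with jitter of fixed size.

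Second, any fixed delay uncertainty eventually removes the entire gain. Let $D_i$ be the long-run variance of clock $i$ per unit time. For fixed $\delta>0$ and $\sigma$, and any number of packets,
$$R/s\longrightarrow\Big(\sum_i1/D_i\Big)^{-1}\qquad(s\to\infty),$$
which is the error of the inverse-variance average (Theorem 12). This remains true for $\delta=s^{-1/2+\gamma}$ with $0<\gamma\le1/2$, and the exponent $-1/2$ cannot be lowered.

## II. Related Literature

Time scales formed from clock ensembles are reviewed in [2]. In the linear models used there, the common mode is unobservable and the Kalman error covariance diverges [3]. Ishizaki et al. [4] give a recent complete analysis of that setting, including optimal weights. Their comparisons occur at prescribed instants of ideal time. Ours occur at prescribed readings of an imperfect clock, and the corresponding ideal time is the unknown.

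Impossibility results for affine clocks with unknown delays appear in [5]. The idea of hiding a shift or rescaling of time inside delay uncertainty goes back to Lundelius and Lynch [6] and to Dolev, Halpern and Strong [7]. We use that idea. For stochastic clocks there is a further obstacle, since a rescaled history has a different quadratic variation and hence a law singular to the model.

Elapsed time has been inferred from stochastic processes of known law by Ahrens and Sahani [8], and from Markov jump processes by Prech et al. [9]. Domínguez, Chubb and Woods [10] estimate the *precision* of a clock without a reference.

The closest statistical work concerns the diffusion coefficient of an integrated diffusion. Our estimator adapts the second-difference statistic of Gloter [11]. Gloter and Gobet [12] obtain lower bounds by Gaussian integration by parts, a technique we use in Appendix B. Sabel and Schmidt-Hieber [13] compute the Fisher information for the scale of a Gaussian series in noise, including integrated fractional Brownian motion with Hurst index below $1/4$.

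For fixed $s$, our orders $N^{-1}$ and $N^{-1/4}$ are the ones this literature leads one to expect. Those papers estimate a parameter from a fixed grid on a fixed interval. Here the target is a random time change that also moves the sampling instants, and the bounds are uniform in the horizon. We know of no earlier counterpart of the delay term or of Theorem 12.

Standard stochastic calculus, including the Burkholder–Davis–Gundy (BDG) inequalities, is used as in [14].

## III. Stochastic Clock Model

Let $W_1,\dots,W_n$ be independent Brownian motions, and let $\alpha,\epsilon_i>0$. As in [1],
$$dX_i=-\alpha X_i\,dt+\epsilon_i\,dW_i,\quad X_i(0)=0,\qquad a_i(t)=e^{X_i(t)-v_i(t)/2},\qquad \tau_i(t)=\int_0^ta_i .$$
Here $v_i=\epsilon_i^2/(2\alpha)$ and $v_i(t)=v_i(1-e^{-2\alpha t})$. The skew $a_i$ has mean one, and $\tau_i$ is the display. The log-skew $L_i=\log a_i$ starts at $0$ and solves
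$$dL_i=b_i(t,L_i)\,dt+\epsilon_i\,dW_i,\qquad b_i(t,x)=-\alpha x+\beta_i(t),\qquad \beta_i(t)=-\tfrac14\epsilon_i^2(1+e^{-2\alpha t}).\tag{1}$$
A path of $L=(L_1,\dots,L_n)$ is called a *history*. Put
$$T(u)=\tau_1^{-1}(u),\qquad F_j(u)=\tau_j(T(u)),\qquad T=T(s).$$
Thus $F_j$ translates readings of clock 1 into readings of clock $j$.

A measurable function $f(t,x)$ is *tame* if $|f(t,x)|\le Ce^{C|x|}$. Inside time integrals, $f$ stands for $f(t,L(t))$. We write $\|\cdot\|_q$ for the $L^q$ norm. Constants $c,C>0$ depend only on $n,\alpha,\epsilon_1,\dots,\epsilon_n$, on moment orders, and on tameness constants.

### A. Model Properties

**Lemma 1 (Moment bounds).** *Let $f$ be tame, $\bar f(t)=\mathbb Ef(t,L(t))$, and $q\ge2$.*

1. *Conditionally on $L(t_0)=x$,*
$$\Big\|\sup_{[t,t+1]}|f|\Big\|_q\le Ce^{C|x|}\quad(t\ge t_0),\qquad \Big\|\sup_{r\le t}\Big|\int_{t_0}^{t_0+r}(f-\bar f)\Big|\Big\|_q\le Ce^{C|x|}\sqrt t\quad(t\ge1).$$
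2. *Under the same conditioning, let $H(u)$ be the reference time that clock 1 needs to advance by $u$. Then $\mathbb P(H(u)\ge t)\le Ce^{C|x|}t^{-q}$ for $t\ge2u\ge2$.*
3. *For $s\ge1$ and $0\le u\le s$, each of the following is at most $Cs$:*
$$\mathbb E(T(u)-u)^2,\qquad \mathbb E\Big(\int_0^{T(u)}(f-\bar f)\Big)^2,\qquad \operatorname{Var}\int_0^{T(u)}f,\qquad \mathbb E\int_0^{T(u)}|f|.$$

*Proof.* See Appendix A. ∎

Define
$$D_i=2\int_0^\infty\big(e^{v_ie^{-\alpha r}}-1\big)\,dr,\qquad D_*=\Big(\sum_i1/D_i\Big)^{-1},\qquad p_i=D_*/D_i,\qquad \bar T=\sum_ip_iF_i(s).$$
To analyze the average $\bar T$, let
$$G_i(t,x)=\int_0^\infty\Big[\exp\Big(e^{-\alpha r}x+\tfrac12v_i(t)(e^{-\alpha r}-e^{-2\alpha r})\Big)-1\Big]dr .$$
The exponential equals $\mathbb E[a_i(t+r)\mid L_i(t)=x]$, so
$$\partial_tG_i+b_i\,\partial_xG_i+\tfrac12\epsilon_i^2\,\partial_x^2G_i=1-e^x.\tag{2}$$
The function $G_i$, its $x$-derivatives, and $e^{2\alpha t}\partial_tG_i$ are tame. Put
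$$\psi_i(t)=\partial_xG_i(t,L_i(t)),\qquad Z(t)=\sum_ip_i\epsilon_i\int_0^t\psi_i\,dW_i,\qquad \mathcal Z=\frac{\bar T-T}{\sqrt s}.$$

**Lemma 2 (Error of the weighted average).** *We have $\epsilon_i^2\,\mathbb E\psi_i(t)^2=D_i+O(e^{-2\alpha t})$. As $s\to\infty$, $\langle Z\rangle_s/s\to D_*$ and $\mathcal Z-Z(s)/\sqrt s\to0$ in $L^2$. Consequently $\mathcal Z$ converges in law to $\mathcal N(0,D_*)$, and $\mathbb E\mathcal Z^2\to D_*$.*

*Proof.* A Gaussian computation gives
$$\mathbb E\psi_i(t)^2=\int_0^\infty re^{-\alpha r}\exp\big(v_i(t)e^{-\alpha r}\big)\,dr .$$
Integrating the definition of $D_i$ by parts proves the first claim. Lemma 1 and $\sum_i p_i^2D_i=D_*$ give the second.

By (2) and Itô's formula,
$$\tau_i(t)-t=\epsilon_i\int_0^t\psi_i\,dW_i-G_i(t,L_i(t)).$$
Hence $\bar T-T=Z(T)-\sum_ip_iG_i(T,L_i(T))$. Lemma 1 yields
$$\mathbb EG_i(T,L_i(T))^4\le C\sum_{m\ge0}\mathbb P(T\ge m)^{1/2}\le Cs,\qquad \mathbb E(Z(T)-Z(s))^2=\mathbb E|\langle Z\rangle_T-\langle Z\rangle_s|\le C\sqrt s .$$
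This proves the third claim. The martingale central limit theorem completes the proof. ∎

### B. Time translation determines the reference time

**Proposition 3 (Exact recovery).** *For every $j\ne1$, the restriction of $F_j$ to $[0,s]$ almost surely determines $T(s)$.*

*Proof.* We have $\log F_j'(u)=(L_j-L_1)(T(u))$. By (1), this is a continuous semimartingale in $u$ with quadratic variation $(\epsilon_1^2+\epsilon_j^2)T(u)$. Quadratic variation is a measurable function of the path. ∎

## IV. Measurement model

Node 1 sends packets at readings $0\le s_1\le\dots\le s_N\le s$ of its own clock. Equal readings represent a burst. Node $j\ge2$ records
$$r_j^{(k)}=F_j(s_k)+d_j^{(k)}+\sigma\xi_j^{(k)}.$$

**Assumption 1 (Stamp errors).** The $\xi_j^{(k)}$ are independent standard normal variables, independent of the clocks. The delays $d_j^{(k)}\in[0,\delta]$ may be any measurable functions of the whole history, of $s_1,\dots,s_k$, and of independent randomness.

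A *scheme* chooses each $s_k$ from an independent random seed and all earlier stamps, and finally outputs an estimate $\hat T$. It knows all the parameters, including $\sigma$ and $\delta$. Define
$$R=\inf_{\text{schemes}}\ \sup_{\text{delays}}\ \mathbb E(\hat T-T)^2,\qquad h=\frac sN,\qquad \ell=\min\{1,\ h+(\sigma^2h+\delta^2s)^{1/4}\}.$$

**Theorem 4 (Minimax error).** *Under Assumption 1, there are constants $c,C>0$, depending only on $n\ge2$, $\alpha$ and $\epsilon_1,\dots,\epsilon_n$, such that*
$$c\,s\ell\le R\le C\,s\ell\qquad\text{for all }s\ge1,\ N\ge1,\ \sigma\ge0,\ \delta\ge0 .$$

*Proof.* The upper bound is Proposition 6. The lower bound follows from Propositions 10 and 11, because
$$\ell\le\min\{1,h\}+\min\{1,(\sigma^2h)^{1/4}\}+\min\{1,(\delta^2s)^{1/4}\}.\qquad∎$$

**Corollary 5 (Unlimited packets).** *In the same setting, $\inf_NR\asymp\min\{s,\ \delta^{1/2}s^{5/4}\}$.*

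## V. Pairwise estimation of the reference time

We estimate the quadratic variation in Proposition 3, using clocks 1 and 2 only. If $\ell>1/12$, the estimate $\hat T=s$ suffices, by Lemma 1. Otherwise put
$$w=3\ell,\qquad K=\lfloor s/w\rfloor-2,\qquad N_0=\lfloor N/(3K)\rfloor,\qquad \bar\sigma^2=\sigma^2/N_0 .$$
Since $N/(3K)\ge w/(3h)\ge1$, we have $N_0\ge w/(6h)$. Therefore
$$\bar\sigma^2\le w^3,\qquad \delta\le w^2/\sqrt s.\tag{3}$$

For $k=0,\dots,K-1$, choose $u_k$ independently and uniformly in $[kw,(k+1)w]$. Block $k$ consists of $N_0$ packets at each of the readings $u_k$, $u_k+w$ and $u_k+2w$. Let $\bar r_0,\bar r_1,\bar r_2$ be the three average receipt stamps at node 2. With $\epsilon^2=\epsilon_1^2+\epsilon_2^2$, set
$$\rho_1=\frac{\bar r_1-\bar r_0}w,\qquad \rho_2=\frac{\bar r_2-\bar r_1}w,\qquad \Phi_k=\frac3{2\epsilon^2}\cdot\frac{(\rho_2-\rho_1)^2-6\bar\sigma^2/w^2}{\rho_1^2+w}.$$
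Let $\Phi_k^0$ be the same statistic with zero delays. The estimate is
$$\hat T=\sum_k\Phi_k-\mathbb E\Big(\sum_k\Phi_k^0-T\Big).\tag{4}$$
The subtracted term is a calibration constant determined by the known parameters.

**Proposition 6 (Error of the pairwise estimate).** *For all admissible delays, the estimate (4) satisfies $\mathbb E(\hat T-T)^2\le Csw$.*

*Proof.* *One block.* Fix $u=u_k$, and let $t_0=T(u)$, $x=L(t_0)$ and $\rho=e^{x_2-x_1}$. Condition on the seed and on the history up to $t_0$. Write $O_*(z)$ for a variable whose conditional $L^q$ norm is at most $Ce^{C|x|}z$ for every $q$.

By parts 1 and 2 of Lemma 1, the supremum of any tame function over $[t_0,t_0+H(2)]$ is $O_*(1)$. Since $H(y)=\int_0^ye^{-L_1(T(u+y'))}dy'$, it follows that $H(2w)=O_*(w)$. Over the block, the drift of $L$ is therefore $O_*(w)$, and its martingale part is $O_*(\sqrt w)$ by BDG. Hence, uniformly in $0\le y\le2w$,
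$$H(y)=ye^{-x_1}+O_*(w^{3/2}),\qquad F_2'(u+y)=\rho\,(1+M(y))+O_*(w).$$
Here $M(y)$ is the increment of $\epsilon_2W_2-\epsilon_1W_1$ over $[t_0,t_0+H(y)]$. By optional stopping, its conditional covariance is $\epsilon^2e^{-x_1}\min(y,y')+O_*(w^{3/2})$.

With zero delays, $\rho_2-\rho_1$ is thus the sum of three terms:

- the variable $\rho w^{-1}\int_0^w(M(y+w)-M(y))\,dy$, whose conditional second moment is $\frac23\epsilon^2\rho^2we^{-x_1}+O_*(w^{3/2})$;
- independent centered jitter of variance $6\bar\sigma^2/w^2\le6w$;
- a remainder $O_*(w)$.

Delays move each $\rho_i$ by at most $\delta/w\le\sqrt w$. So there is $Q=O_*(1)$ with $|\rho_i-\rho|\le Q\sqrt w$ for all delay values. It follows that $\rho^2\le2(1+Q^2)(\rho_1^2+w)$, and hence
$$(\rho_1^2+w)^{-1}=\rho^{-2}+O_*(\sqrt w).$$
In particular, the gradient of $\Phi_k$ in $(\rho_1,\rho_2)$ is $O_*(\sqrt w)$, uniformly in the delays.

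Let $\bar\Phi_k$ be the conditional mean of $\Phi_k^0$. Using (3), we conclude that
$$\Phi_k^0=O_*(w),\qquad \sup_{\text{delays}}|\Phi_k-\Phi_k^0|=O_*\big(w^{3/2}/\sqrt s\big),\qquad \bar\Phi_k=we^{-x_1}\big(1+\sqrt w\,f(t_0,x)\big).\tag{5}$$
By the strong Markov property, $f$ is a function of $(t_0,x)$ that does not depend on $k$. It is tame with uniform constants.

*Summing the blocks.* Since $u_k$ is uniform on its interval, Lemma 1 gives
$$\sum_k\mathbb Ee^{C|L(T(u_k))|}=\frac1w\,\mathbb E\int_0^{T(Kw)}a_1e^{C|L|}\,dt\le\frac{C's}w.\tag{6}$$
We now bound four contributions.

1. By (5), (6) and Cauchy–Schwarz, $\mathbb E\big(\sum_k|\Phi_k-\Phi_k^0|\big)^2\le Csw$.
2. Blocks whose indices agree modulo 3 do not overlap. Along each residue class the $\Phi_k^0-\bar\Phi_k$ are martingale differences. Hence $\mathbb E\big(\sum_k(\Phi_k^0-\bar\Phi_k)\big)^2\le Csw$.
3. Given the history, the $\bar\Phi_k$ are independent. The expected conditional variance of their sum is at most $Csw$, by (6). The conditional mean of their sum is $T(Kw)+\sqrt w\int_0^{T(Kw)}f\,dt$. The second term has variance at most $Csw$, by Lemma 1.
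4. Since $s-Kw\le3w$, Cauchy–Schwarz gives $\mathbb E(T-T(Kw))^2\le3w\,\mathbb E\int_0^Ta_1^{-1}dt\le Csw$.

Items 2–4 show that $\operatorname{Var}(\sum_k\Phi_k^0-T)\le Csw$. Item 1 accounts for the delays. ∎

*Remark 1 (Size of the effect).* The constants are not uniform in the clock parameters. For good clocks $D_i\approx\epsilon_i^2/\alpha^2$, which is about $4\cdot10^{-13}$ s for the mote fitted in [1]. The fluctuations of $\Phi_k$ do not shrink with $\epsilon_i$ in this way. We therefore do not expect (4) to improve on averaging for that hardware.

## VI. Network-wide lower bounds

### A. Comparing two histories

Fix a scheme, and let $\mathcal R$ be its worst-case mean-square error. Let $\hat T_L$ be its output when the history is $L$ and all delays equal $\delta/2$. Quantities computed from a second history $\tilde L$ carry a tilde. Put $\|\tilde F-F\|=\max_j\sup_{u\le s}|\tilde F_j(u)-F_j(u)|$.

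**Lemma 7 (Hiding a history in the delays).** *Let $\Gamma$ be a measure on pairs $(L,\tilde L)$ with $\|\tilde F-F\|\le\delta/2$. Suppose that its second marginal is at most the law of the model. Then*
$$\mathcal R\ge\int\mathbb E(\hat T_L-\tilde T)^2\,d\Gamma,$$
*where the expectation is over the seed and the jitter.*

*Proof.* Suppose the true history is $\tilde L$. With probability equal to the density of the second marginal at $\tilde L$, draw $L$ from $\Gamma$ conditioned on $\tilde L$, and use the delays $\delta/2+F_j(s_k)-\tilde F_j(s_k)$. Otherwise use zero delays. In the first case the scheme sees exactly the stamps that produce $\hat T_L$. ∎

**Lemma 8 (Change of time scale).** *Let $\kappa$ be adapted with values in $[1/2,2]$, and put $\phi(t)=\int_0^t\kappa^2$. Suppose that $\hat L(0)=0$ and that, on $[0,S]$,*
$$d\hat L_i=\kappa^2b_i(\phi(t),\hat L_i)\,dt+\kappa\epsilon_i\,(dW_i+\mu_i\,dt),\tag{7}$$
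*where $\mu$ is adapted and $\int_0^S|\mu|^2<\infty$ almost surely. Continue after $S$ with $\kappa=1$ and $\mu=0$. Let*
$$\tilde L=\hat L\circ\phi^{-1},\qquad \mathcal E=\exp\Big(-\int_0^S\mu\cdot dW-\frac12\int_0^S|\mu|^2dt\Big).$$
*Then $\mathbb E[\mathcal E\,\Psi(\tilde L)]\le\mathbb E\Psi(L)$ for every measurable $\Psi\ge0$.*

*If $\varepsilon=\mathbb E\int_0^S|\mu|^2$, then $\mathbb E(1-\mathcal E)^+\le\sqrt\varepsilon+\varepsilon/2$. The same bound holds for the total variation distance between the laws of $L$ and $\tilde L$.*

*Proof.* Suppose first that $\int|\mu|^2$ is bounded. By Girsanov's theorem and Lévy's characterization, $\tilde L$ solves (1) under $\mathcal E\cdot\mathbb P$, so equality holds. In general, switch $\mu$ off when $\int|\mu|^2$ reaches a given level. Restrict to the event that this never happens, and let the level tend to infinity.

The remaining claims follow from $(1-\mathcal E)^+\le|\log\mathcal E|$ and $\mathbb P(\tilde L\in B)\le\mathbb P(L\in B)+\mathbb E(1-\mathcal E)^+$. ∎

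Both of our constructions take the following form, with $g=2\log\kappa$ and a window $w>0$:
$$\hat L_i=L_i-g+\zeta_i-\log y_i,\qquad w\,\dot y_i=a_i\,(e^{\zeta_i}-y_i),\qquad y_i(0)=1.\tag{8}$$
The process $\zeta_i$ supplies the diffusion coefficient required by (7). The feedback term $y_i$ keeps the displays close. Indeed $\kappa^2e^{\hat L_i}=a_ie^{\zeta_i}/y_i$, so
$$\tilde\tau_i(\phi(t))-\tau_i(t)=w\log y_i(t).\tag{9}$$
Also, $y_i$ is a weighted average of $1$ and of past values of $e^{\zeta_i}$. If $|\zeta_i|\le\bar\zeta\le1$ on $[0,S]$, then on that interval
$$|\log y_i|\le\bar\zeta,\qquad |(\log y_i)'|\le Ca_i\bar\zeta/w.\tag{10}$$

To keep $\zeta_i$ small at all times we use the drift of the Brownian taboo process [15].

**Lemma 9 (Confinement).** *Let $M$ be a continuous martingale with $M(0)=0$ and $d\langle M\rangle\le m^2dt$, and let $\lambda>0$. There is an adapted process $\Theta=M+\int q\,dt$ with $|\Theta|<\pi\lambda/2$ and $\mathbb E\int_0^Sq^2\le m^4S/\lambda^2$.*

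*Proof.* Solve $d\Theta=dM-\lambda^{-1}\tan(\Theta/\lambda)\,d\langle M\rangle$ from $0$ until it leaves the interval. The nonnegative process $U=-\log\cos(\Theta/\lambda)$ has drift $(1-\tan^2(\Theta/\lambda))\,d\langle M\rangle/(2\lambda^2)$. At any localizing time $t'\le S$,
$$2\lambda^2\,\mathbb EU(t')+\mathbb E\int_0^{t'}\tan^2(\Theta/\lambda)\,d\langle M\rangle\le m^2S .$$
Since $U$ diverges at the endpoints, there is no exit. The second term gives the bound on $q$. ∎

### B. A dilation of the sender's clock

By Markov's inequality and Lemma 1, we can fix $C_0\ge1$ so that $\Omega_0=\{s/C_0\le T\le C_0s\}$ has probability at least $0.9$. Let $S=C_0s$.

Apply Lemma 9 to $W_1$ with $\lambda=1$, obtaining $\Theta$. For small $\eta>0$, define $\kappa$ by
$$1/\kappa(t)=1+\eta\,\min(t,1)\,e^{-\epsilon_1\Theta(t)/2}.$$
Itô's formula gives
$$|g|\le C\eta,\qquad dg=\epsilon_1(1-\kappa)\,dW_1+q_1\,dt,\qquad \mathbb E\int_0^Sq_1^2\le C\eta^2s.\tag{11}$$
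Take $\zeta_1=0$ in (8), so that $\hat L_1=L_1-g$. Its martingale part is $\kappa\epsilon_1dW_1$. Since $|\phi(t)-t|\le C\eta t$ and $\beta_i'$ decays exponentially, $|\beta_i(\phi(t))-\beta_i(t)|\le C\eta$. Thus (7) holds for $i=1$ with
$$\mathbb E\int_0^S\mu_1^2\le C\eta^2s.\tag{12}$$
By (9), $\tilde T(u)=\phi(T(u))$ whenever $T(u)\le S$. On $\Omega_0$ we obtain, for a constant $c_1>0$,
$$T-\tilde T=\int_0^T(1-\kappa^2)\,dt\ge c_1\eta s.\tag{13}$$

### C. Delay, jitter and packet count

**Proposition 10 (Cost of delay and jitter).** *Let $s\ge1$ and $0<w\le1$. If $w^4\le\delta^2s$ or $w^4\le\sigma^2h$, then $R\ge csw$.*

*Proof.* Use the dilation above with $\eta=c_0\sqrt{w/s}$, where $c_0$ is a small constant. For $j\ge2$, let $\zeta_j$ be given by Lemma 9 with
$$dM=(1-\kappa)(\epsilon_1dW_1-\epsilon_jdW_j),\qquad \lambda=\eta\sqrt w .$$
Its drift $q_j$ satisfies $\mathbb E\int_0^Sq_j^2\le C\eta^2s/w$.

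By (11), the process $\hat L_j$ of (8) has martingale part $\kappa\epsilon_jdW_j$. By (10), it satisfies (7) with
$$|\mu_j|\le C\big(|q_1|+|q_j|+\eta a_j/\sqrt w+\eta(1+|L_j|)\big).$$
Hence $\mathbb E\int_0^S|\mu|^2\le C\eta^2s/w=Cc_0^2$. For small $c_0$, the event $\Omega_1=\Omega_0\cap\{\mathcal E\ge1/2\}$ has probability at least $0.8$. On this event, (9) and (10) give
$$\|\tilde F-F\|\le2\eta w^{3/2}=2c_0w^2/\sqrt s.\tag{14}$$

Suppose that $w^4\le\delta^2s$. Then (14) is at most $\delta/2$. By Lemma 8, we may apply Lemma 7 to one half of the law of $(L,\tilde L)$ restricted to $\Omega_1$. Also $\mathcal R\ge\mathbb E(\hat T_L-T)^2$. Together with (13), these give
$$3\mathcal R\ge\mathbb E\,1_{\Omega_1}\big[(\hat T_L-T)^2+(\hat T_L-\tilde T)^2\big]\ge0.4\,(c_1\eta s)^2 .$$

Suppose instead that $w^4\le\sigma^2h$. Condition on the two histories, within $\Omega_1$, and use delays $\delta/2$ in both. By the chain rule, the Kullback–Leibler divergence between the two adaptive records is at most
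$$\frac{nN\|\tilde F-F\|^2}{2\sigma^2}\le2nc_0^2 .$$
By Pinsker's inequality, for small $c_0$ the outputs $\hat T_L$ and $\hat T_{\tilde L}$ can be coupled to agree with probability at least $1/2$. Lemma 8 gives $2\mathcal R\ge\mathbb E\,1_{\Omega_1}(\hat T_{\tilde L}-\tilde T)^2$. Therefore $3\mathcal R\ge0.2\,(c_1\eta s)^2$.

In both cases $(\eta s)^2=c_0^2sw$. ∎

**Proposition 11 (Cost of a finite packet budget).** *For $s\ge1$, $N\ge1$ and all $\sigma,\delta\ge0$, we have $R\ge cs^2/(N+s)$. In particular $R\ge\frac c2\,s\min\{1,h\}$.*

*Proof.* See Appendix B. ∎

## VII. Optimality of weighted averaging

**Theorem 12 (Exact long-run error under delay uncertainty).** *Fix the clock parameters and $\gamma>0$. Under Assumption 1, let $s\to\infty$, with $N\ge1$, $\sigma$ and $\delta$ depending on $s$ in any way such that*
$$\delta\ge s^{-1/2+\gamma},\qquad \delta+\sigma=o(\sqrt s).$$
*Then $R/s\to D_*$. The limit is attained with one packet, sent at reading $s$, by the estimate $p_1s+\sum_{j\ge2}p_jr_j^{(1)}$.*

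*Proof.* This estimate is within $\delta+\sigma$ of $\bar T$ in $L^2$, so Lemma 2 gives the upper bound.

For the lower bound we construct histories in which all clocks run slightly faster, or all slightly slower, while their translation maps barely change. We may assume $\gamma\le1/2$.

*Step 1: construction.* Fix $\theta\in\mathbb R$, and put
$$\eta=\theta/\sqrt s,\qquad \kappa=1-\eta/2,\qquad S=s+s^{2/3},\qquad w=s^{\gamma/2}.$$
Constants in this proof may depend on $\theta$. Dropping the index $i$, define $z$ by $z(0)=0$ and
$$dz=\big(-\alpha z-b(t,L)+\epsilon^2\psi/D\big)\,dt-\tfrac12\epsilon\,dW .$$
Use (8) with $\zeta=g+\eta z=\eta(z-1)+O(\eta^2)$. Then $\hat L=L+\eta z-\log y$ starts at zero and has martingale part $\kappa\epsilon\,dW$. Since $\kappa^2=1-\eta+\eta^2/4$, comparing drifts shows that (7) holds with
$$\kappa\epsilon\mu=\frac{\eta\epsilon^2\psi}D-(\log y)'-\alpha\kappa^2\log y+O(\eta^2)(1+|L|+|z|)+O(|\eta|\,te^{-\alpha t}).\tag{15}$$

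*Step 2: the feedback is negligible.* Write $U\prec V$ if, for every $\varepsilon>0$, with probability tending to one, $|U|\le s^\varepsilon V$ simultaneously for all time arguments in $[0,S]$.

By Lemma 1 and variation of constants, the suprema of $a$, $1/a$, $\psi$ and $|z|$ over unit intervals have bounded moments of every order. A union bound shows that all four are $\prec1$. By (10),
$$\log y\prec s^{-1/2},\qquad (\log y)'\prec s^{-1/2}w^{-1}.\tag{16}$$

We need a better bound on $\log y$. Differentiating (2) in $x$ gives $d\psi=(\alpha\psi-a)\,dt+\epsilon\,\partial_x^2G\,dW$. Let $J=a(z-1)$. The product rule and (2) yield
$$J\,dt=\Big(\frac{\epsilon^2\psi^2}D-1+\partial_tG\Big)dt-d(\psi z)+\epsilon\Big(z\,\partial_x^2G-\frac\psi2\Big)dW .$$
The first coefficient is tame, and its mean is $O(e^{-2\alpha t})$ by Lemma 2. Lemma 1 and BDG therefore give $\|\int_r^tJ\|_q\le C(1+\sqrt{t-r})$ for every $q$. A union bound over integer endpoints, together with $J\prec1$ and $1/a\prec1$, gives
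$$\int_r^tJ\prec1+\sqrt{\tau(t)-\tau(r)}.\tag{17}$$

For fixed $t$, put $k(r)=e^{-(\tau(t)-\tau(r))/w}$. Solving (8) gives
$$y(t)-1=\frac1w\int_0^tk\,a\,(e^\zeta-1)\,dr,\qquad\text{so}\qquad y(t)-1-\frac\eta w\int_0^tkJ\,dr\prec s^{-1}.$$
By integration by parts, $\int_0^tkJ\,dr$ is the average of $\int_r^tJ$ under the probability measure with mass $k(0)$ at $r=0$ and density $k'(r)$ on $(0,t]$. Under this measure, $\tau(t)-\tau(r)$ has mean at most $w$. So (17) implies
$$\log y\prec(sw)^{-1/2}.$$
Inserting this bound and (16) into (15), we obtain
$$\int_0^S\big|\mu_i-\eta\epsilon_i\psi_i/D_i\big|^2dt\longrightarrow0\quad\text{in probability}.\tag{18}$$

*Step 3: comparison of the two histories.* Write $o_P(1)$ for terms tending to zero in probability. With probability tending to one, $T\le S-1$. By (9), (16) and $a_i^{\pm1}\prec1$,
$$\sup_{u\le s}|\phi^{-1}(\tilde T(u))-T(u)|\prec ws^{-1/2},\qquad \|\tilde F-F\|\prec ws^{-1/2}.$$
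Hence the event $\Omega^\theta=\{\|\tilde F-F\|\le\delta/2\}$ has probability tending to one. Since $\phi(t)=\kappa^2t$ on $[0,S]$,
$$\frac{T-\tilde T}{\sqrt s}=\theta+o_P(1),\qquad \tilde{\mathcal Z}=\mathcal Z+\theta+o_P(1).\tag{19}$$
By (18) and Lemma 2, $\log\mathcal E=-\theta\mathcal Z/D_*-\theta^2/(2D_*)+o_P(1)$. If $\varphi$ is the density of $\mathcal N(0,D_*)$, it follows that
$$\omega^\theta:=1_{\Omega^\theta}\,\mathcal E\,\varphi(\tilde{\mathcal Z}-\theta)=\varphi(\mathcal Z+\theta)+o_P(1).\tag{20}$$

*Step 4: averaging over $\theta$.* This step follows the pattern of local asymptotic minimax bounds [16]. Write $\tilde L^\theta$ for the constructed history. For fixed $K>0$, define $\Gamma$ by
$$\int\Psi\,d\Gamma=\int_{-K}^K\mathbb E\big[\omega^\theta\,\Psi(L,\tilde L^\theta)\big]\,d\theta .$$
If $\Psi\ge0$ depends only on its second argument, Lemma 8 bounds this by
$$\int_{\mathbb R}\mathbb E[\varphi(\mathcal Z-\theta)\Psi(L)]\,d\theta=\mathbb E\Psi(L).$$
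So Lemma 7 applies.

Put $V=(\hat T_L-T)/\sqrt s$, which does not depend on $\theta$, and truncate the loss at a level $B$. By (19), (20) and bounded convergence,
$$\frac{\mathcal R}s\ge\mathbb E\int_{-K}^K\min\{(V+\theta)^2,B\}\,\varphi(\mathcal Z+\theta)\,d\theta-o(1).$$
The $o(1)$ term is uniform over schemes, because the truncated loss is bounded and Lipschitz.

Over the whole line, the inner integral is at least $\int\min\{x^2,B\}\varphi(x)\,dx$, since $\varphi$ is symmetric and unimodal. The part with $|\theta|>K$ contributes at most $B\,\mathbb E\int_{|\theta|>K}\varphi(\mathcal Z+\theta)\,d\theta$. Let $s\to\infty$, then $K\to\infty$, then $B\to\infty$. This gives $\liminf R/s\ge D_*$. ∎

*Remark 2 (Threshold).* If $\delta\sqrt s\to0$, Corollary 5 gives $R=o(s)$ once enough packets are sent. The exponent $-1/2$ in Theorem 12 is therefore sharp.

## VIII. Conclusion

In the clock model of [1] with known parameters, comparisons among non-reference clocks carry the reference time. For one-way broadcasts we have determined, up to constants, how packet count, jitter and worst-case delay limit its recovery. Jitter can be overcome by sending more packets. A fixed delay uncertainty cannot, and over long horizons it makes the weighted average exactly minimax. We have not determined the leading constant in the other regimes of Theorem 4, and we have not treated two-way exchanges or unknown clock parameters.

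## Appendix A. Proof of Lemma 1

Given $L(t_0)=x$, the process $L$ is an Ornstein–Uhlenbeck process started at zero, plus a deterministic function bounded by $|x|+C$. Its supremum over a unit interval has Gaussian tails, which gives the first bound.

For $r-t\ge1$, the laws of $L(r)$ given $L(t)=x$ and given $L(t)=x'$ are Gaussian. They have a common covariance, bounded above and below, and their means differ by $e^{-\alpha(r-t)}(x-x')$. Differentiating the density in its mean shows that the two expectations of $f(r,L(r))$ differ by at most $Ce^{-\alpha(r-t)}e^{C(|x|+|x'|)}$. Averaging $x'$ over the law of $L(t)$ shows that
$$G_f(t,x)=\int_t^\infty\big(\mathbb E[f(r,L(r))\mid L(t)=x]-\bar f(r)\big)\,dr$$
is tame.

The process $\int_{t_0}^t(f-\bar f)+G_f(t,L(t))$ is a martingale whose unit increments have $L^q$ norm at most $Ce^{C|x|}$. Burkholder's inequality bounds its maximum over $\lceil t\rceil$ such increments by $Ce^{C|x|}\sqrt t$. The term $G_f$ and the incomplete unit intervals contribute at most $Ce^{C|x|}t^{1/q}$. This proves part 1.

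If $H(u)\ge t\ge2u$, then $\int_{t_0}^{t_0+t}(a_1-1)\le-t/2$. Part 2 follows from part 1 with moment order $2q$.

For part 3, put $A(t)=\sup_{r\le t}|\int_0^r(f-\bar f)|$. Parts 1 and 2 give
$$\|A(T)\|_2\le\|A(2s)\|_2+\sum_{k\ge1}\|A(2^{k+1}s)\|_4\,\mathbb P(T\ge2^ks)^{1/4}\le C\sqrt s .$$
This bounds the second quantity. Taking $f=a_1$ bounds the first. The variance bound follows because $t\mapsto\int_0^t\bar f$ is Lipschitz. Applying the same estimates to $|f|$ gives the last bound. ∎

## Appendix B. Proof of Proposition 11

Zero delays are admissible, and a scheme can add jitter itself. We may therefore take $\sigma=\delta=0$ and assume that the scheme is deterministic. Use the dilation of Section VI-B with $\eta=c_0/\sqrt{N+s}$, where $c_0$ is small.

For $0\le\theta\le1$ and $j\ge2$, put
$$\phi_\theta(t)=\int_0^te^{\theta g},\qquad Y_j^\theta(t)=L_j(\phi_\theta(t))+\theta g(t).$$
Consider the stamps $\int_0^{T(s_k)}e^{Y_j^\theta}dt$, on the event $\Omega_0$. At $\theta=0$ they are the stamps of $L$. At $\theta=1$ they are the stamps of the history
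$$L^*=(\tilde L_1,L_2,\dots,L_n),$$
whose target is $\phi(T)$. Since $\tilde L_1$ depends only on $W_1$, Lemma 8 and (12) show that the law of $L^*$ is within total variation $Cc_0$ of the model.

*Step 1: enlarging the data.* Reveal the whole path $W_1$. At checkpoints $0=t_0<t_1<\cdots$, ending at $S$, also reveal $Y(t_k)$ and the integrals $\int_0^{t_k}e^{Y_j}$.

The checkpoints are defined recursively. The data up to $t_k$ determine the next packet reading $s^+>\tau_1(t_k)$, with $s^+=\infty$ if there is none. Set
$$t_{k+1}=\min\{T(s^+),\ t_k+(1+|Y(t_k)|)^{-2},\ S\},\qquad I_k=[t_k,t_{k+1}],\qquad \Delta_k=t_{k+1}-t_k .$$
There are finitely many checkpoints. On $\Omega_0$ the enlarged data determine $\hat T$, $T$ and $\phi(T)$.

Let $K_k^\theta$ be the conditional law of the data at $t_{k+1}$, and put $\mathcal H_k^2=\int\big(\sqrt{dK_k^1}-\sqrt{dK_k^0}\big)^2$. Write $\operatorname{osc}_I$ for the supremum minus the infimum over $I$.

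*Step 2: one interval.* We claim that
$$\mathcal H_k^2\le C\big(\eta^2+(\operatorname{osc}_{I_k}g)^2/\Delta_k\big).\tag{B-1}$$
The receivers are conditionally independent, so it suffices to treat one of them. Write $I=I_k$, $\Delta=\Delta_k$ and $x=Y_j(t_k)$. For all $\theta$ simultaneously, realize the conditional process with one Brownian motion $W$:
$$Y^\theta(t)=m_\theta(t)+A_\theta(t)\int_{t_k}^tB_\theta\,dW,\qquad A_\theta(t)=e^{-\alpha(\phi_\theta(t)-\phi_\theta(t_k))},\qquad B_\theta=\frac{\epsilon_je^{\theta g/2}}{A_\theta},$$
$$m_\theta(t)=\theta g(t)+A_\theta(t)\Big[x-\theta g(t_k)+\int_{t_k}^t\frac{\beta_j(\phi_\theta)\,e^{\theta g}}{A_\theta}\,dr\Big].$$
The functions $A_\theta$ and $B_\theta$ are bounded above and below, with $\partial_\theta A_\theta=O(\eta\Delta)$ and $\partial_\theta B_\theta=O(\eta)$. Since $\Delta(1+|x|)\le\sqrt\Delta\le1$,
$$\operatorname{osc}_Im_\theta\le C,\qquad |\partial_\theta m_\theta|\le\operatorname{osc}_Ig+C\eta\sqrt\Delta .$$
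Hence $\operatorname{osc}_IY^\theta$ has bounded exponential moments. By Doob's inequality, $\dot Y=\partial_\theta Y^\theta$ satisfies
$$\big\|\sup_I|\dot Y|\big\|_q\le C\big(\eta\sqrt\Delta+\operatorname{osc}_Ig\big).\tag{B-2}$$

Define
$$f_1(t)=\frac{t-t_k}{\sqrt\Delta},\qquad f_2(t)=\frac{\min(t-t_k,\,t_{k+1}-t)}{\sqrt\Delta},\qquad e_l=\frac{(f_l/A_\theta)'}{B_\theta}.$$
Then $\int_Ie_l^2\le C$. Let $\nabla_l$ denote differentiation along the shift $dW\mapsto dW+e_l\,dt$. We have $\nabla_lY^\theta=f_l$ and $|\nabla_l\dot Y|\le C\eta\sqrt\Delta$.

Let $\operatorname{av}$ denote the average over $I$ with weight $e^{Y^\theta}$, and put
$$\chi_1=\frac{\dot Y(t_{k+1})}{\sqrt\Delta},\qquad \chi_2=\frac{\operatorname{av}(\dot Y-\chi_1f_1)}{\operatorname{av}(f_2)}.$$
These are chosen so that the new observation $V^\theta=\big(Y^\theta(t_{k+1}),\int_Ie^{Y^\theta}\big)$ satisfies
$$\partial_\theta V^\theta=\chi_1\nabla_1V^\theta+\chi_2\nabla_2V^\theta .$$
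For smooth compactly supported $\Psi$, Gaussian integration by parts now gives
$$\partial_\theta\,\mathbb E\Psi(V^\theta)=\mathbb E[\Psi(V^\theta)\,\mathcal S_\theta],\qquad \mathcal S_\theta=\sum_{l=1}^2\Big(\chi_l\int_Ie_l\,dW-\nabla_l\chi_l\Big).\tag{B-3}$$

We have $\operatorname{av}(f_2)\ge\frac14\sqrt\Delta\,e^{-\operatorname{osc}_IY^\theta}$. Also, for a process $U$,
$$\nabla_2\operatorname{av}(U)=\operatorname{av}(\nabla_2U)+\operatorname{av}(Uf_2)-\operatorname{av}(U)\operatorname{av}(f_2).$$
It follows that
$$|\chi_l|+|\nabla_l\chi_l|\le Ce^{2\operatorname{osc}_IY^\theta}\big(\eta+\sup_I|\dot Y|/\sqrt\Delta\big).$$
By (B-2) and Hölder's inequality, $\mathbb E\mathcal S_\theta^2$ is bounded by the right side of (B-1).

By (B-3), the densities $\pi_\theta$ of $V^\theta$ with respect to a common dominating measure are absolutely continuous in $\theta$, with $\partial_\theta\pi_\theta=\pi_\theta\,\mathbb E[\mathcal S_\theta\mid V^\theta]$. Cauchy–Schwarz gives $\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le\frac14\int_0^1\mathbb E\mathcal S_\theta^2\,d\theta$. This proves (B-1).

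*Step 3: summing the intervals.* We work at $\theta=0$, where the $t_k$ are stopping times of the history.

At most $N+1$ intervals end at a packet or at $S$. Of the others, at most $1+\sup_{[m,m+1]}(1+|L|)^2$ begin in $[m,m+1]$. The expected number of intervals is therefore at most $C(N+s)$.

By Cauchy–Schwarz, the drift in (11) contributes at most $C\,\mathbb E\int_0^Sq_1^2\le C\eta^2s$ to the expected sum of (B-1). Let $M$ be the martingale part of $g$, held constant after $S$. To handle the random length $\Delta_k$, define
$$\Delta_k^0=\min\Big\{\frac{s^+-\tau_1(t_k)}{a_1(t_k)},\ (1+|Y(t_k)|)^{-2},\ S-t_k\Big\},\qquad o_k=\operatorname{osc}_{I_k}L_1 .$$
The length $\Delta_k^0$ is determined by the history up to $t_k$, and $|\log(\Delta_k/\Delta_k^0)|\le o_k$.

Since $d\langle M\rangle\le C\eta^2dt$, BDG shows that
$$\Xi_k=\sum_{i\in\mathbb Z}\frac{\sup_{0\le t\le2^i\Delta_k^0}|M(t_k+t)-M(t_k)|^2}{\eta^2\,2^i\Delta_k^0\,(1+i^2)}$$
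has second moment at most $C$, conditionally on the history up to $t_k$. Choosing $i$ with $2^{i-1}\Delta_k^0<\Delta_k\le2^i\Delta_k^0$ gives
$$(\operatorname{osc}_{I_k}M)^2/\Delta_k\le C\eta^2\,\Xi_k(1+o_k^2)\le C\eta^2(1+\Xi_k^2+o_k^4).$$
Finally, (1), BDG and $\Delta_k\le1$ give $\mathbb E\sum_ko_k^4\le C\,\mathbb E\int_0^S(1+|b_1|^4)\,dt\le Cs$. Altogether,
$$\varepsilon:=\mathbb E\sum_k\mathcal H_k^2\le C\eta^2(N+s)=Cc_0^2 .$$

*Step 4: conclusion.* Let $\nu_k=\sqrt{dK_k^1/dK_k^0}-1$, using the absolutely continuous part. At $\theta=0$, given the earlier enlarged data, $\nu_k$ has mean $-\mathcal H_k^2/2$ and second moment at most $\mathcal H_k^2$. Hence
$$\mathbb E\sum_k\nu_k^2\le\varepsilon,\qquad \mathbb E\Big|\sum_k\nu_k\Big|\le\sqrt\varepsilon+\varepsilon/2 .$$
The likelihood ratio $\prod_k(1+\nu_k)^2$ therefore tends to one in probability as $\varepsilon\to0$, uniformly in everything else. For small $c_0$, the laws of the enlarged data at $\theta=0$ and $\theta=1$ are within total variation $0.1$. The same is true of the laws of $L$ and $L^*$.

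Put $x_0=c_1\eta s/2$, and suppose that $\mathbb P(|\hat T-T|\ge x_0)<0.1$. Then $\Omega_0\cap\{|\hat T-T|<x_0\}$ has probability above $0.8$ at $\theta=0$, and above $0.7$ at $\theta=1$. On this event $|\hat T-\phi(T)|\ge x_0$, by (13).

So under $L^*$ the scheme errs by at least $x_0$ with probability above $0.7$. Under the model it then does so with probability above $0.6$, a contradiction. Therefore $\mathcal R\ge0.1\,x_0^2=c\,s^2/(N+s)$. ∎
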